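# A Staggered Breakpoint Search Algorithm for Resource Allocation Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Breakpoint algorithms for the separable convex resource allocation problem evaluate all unfixed variables at a common trial multiplier. We ask how many exact evaluations are needed in the worst case when each variable may have its own multiplier. To locate the root of a sum of $n$ increasing functions among $K$ given points, bisection spends $n$ evaluations per halving. We give an algorithm that spends $\lceil (n+1)/2\rceil$. For odd $n$ and every $K$, no deterministic algorithm improves its worst case by even one evaluation. For allocation problems with $N$ variables, finite bounds and the usual monotonicity assumptions, it finds the binding bounds with $\frac N2\log_2(N/\log_2N)+O(N)$ evaluations, asymptotically half the worst case of median search. This is optimal up to the $O(N)$ term, even among error-free randomized algorithms that use derivatives of all orders.

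## 1 Introduction

Consider the resource allocation problem

$$
\begin{aligned}
\min\quad &\sum_{k=1}^N f_k(d_k)\\
\text{s.t.}\quad &\sum_{k=1}^N g_k(d_k)\le D,\\
&l_k\le d_k\le u_k,\qquad k=1,\dots,N,
\end{aligned}\tag{1}
$$

with differentiable convex functions $f_k$ and $g_k$. Patriksson (2008) and Patriksson and Strömberg (2015) survey its applications and algorithms. Many of these algorithms first find out which bounds are binding, after which one equation in one unknown remains.

Zipkin (1980) and Bitran and Hax (1981) find the binding bounds through a sequence of relaxed problems. Nielsen and Zenios (1992) rank the $2N$ breakpoints, which are the values of the multiplier at which a variable reaches a bound, and search the ranked list. De Waegenaere and Wielhouwer (2001) show that partial ranking suffices: their algorithm tests $O(\log N)$ breakpoints and makes $O(N)$ comparisons on average. De Waegenaere and Wielhouwer (2012) choose the breakpoints by median search.

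For quadratic objectives and a linear constraint, the variables known to lie between their bounds can be aggregated, and median search takes linear time (Brucker 1984, Kiwiel 2008). For general functions, each test requires inverting $f_k'/g_k'$ for each of these variables, often numerically (see Wright and Rohal 2014). Median search can therefore need about $N\log_2N$ inversions, however cheaply the breakpoints are ordered. We ask how many of these inversions are necessary.

In all the methods above, a test evaluates the variables at one common multiplier. We keep them at different multipliers and move one variable at a time. Our results, for exact evaluations and in the worst case, are as follows.

- To locate the root of a sum of $n$ increasing functions among $K=2^e(1+\theta)$ points, with $e$ an integer and $0\le\theta<1$, the best deterministic algorithm needs exactly
$$n+\Big\lfloor \tfrac{n+1}{2}(e+\theta)\Big\rfloor$$
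evaluations when $n$ is odd. Bisection needs $n+ne$. For even $n$, our upper and lower bounds differ by at most one evaluation per halving.
- Under the assumptions of section 2, finding the binding bounds of (1) takes $\frac N2\log_2(N/\log_2N)+O(N)$ evaluations. The algorithm is deterministic and ranks the breakpoints only partially. The lower bound also covers error-free randomized algorithms that evaluate the functions, their derivatives and the inverses.

The closest antecedent is the Fibonacci search of Kiefer (1953), which keeps an interior evaluation after an end of the interval is discarded. It corresponds to $n=2$. Storing values of summands at different points is familiar from incremental gradient methods (Blatt et al. 2007). Oracle bounds for finite sums (Agarwal and Bottou 2015, Zhou 2026) give orders of magnitude in terms of smoothness constants and accuracy. The bounds of Hochbaum (1994) for allocation problems concern the dependence on the amount of resource and the accuracy. We know of no earlier result showing that the worst case of bisection can be asymptotically halved using monotonicity alone.

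Section 2 shows what can be concluded from evaluations at different multipliers. Section 3 gives the algorithm. Section 4 counts its evaluations and compares it with all possible algorithms and with existing ones. Section 5 concludes.

## 2 Characterization of the binding bounds

Logarithms are to base 2. We assume that $l_k<u_k$ are finite, that $g_k'>0$, and that $F_k:=f_k'/g_k'$ is continuous, negative and strictly increasing on $[l_k,u_k]$. To exclude trivial cases, we assume that $\sum_kg_k(l_k)<D<\sum_kg_k(u_k)$. Our notation is as follows:

- $a_k:=F_k(l_k)$ and $b_k:=F_k(u_k)$ are the *breakpoints*,
- $\xi_k(\lambda)$ equals $l_k$ for $\lambda\le a_k$, equals $u_k$ for $\lambda\ge b_k$, and equals $F_k^{-1}(\lambda)$ in between,
- $h_k(\lambda):=g_k(\xi_k(\lambda))$ is the resource usage of variable $k$,
- $\Psi(\lambda):=D-\sum_kh_k(\lambda)$ is the unused resource.

The number $D$, the bounds, the breakpoints and the values $g_k(l_k)$, $g_k(u_k)$ are given. An *evaluation* is the computation of $h_k(\lambda)$ for one $k$ and one $\lambda$. It includes comparing $\lambda$ with $a_k$ and $b_k$, and involves at most one inversion.

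The function $\Psi$ is continuous and nonincreasing. It is positive for $\lambda\le\min_k a_k$ and negative for $\lambda\ge\max_k b_k$. It therefore has a smallest root $\lambda^*$, and $\Psi(\lambda)>0$ if and only if $\lambda<\lambda^*$.

The first part of the following theorem is standard. The second part allows the variables to have different multipliers.

**Theorem 1**

*i) If $\Psi(\lambda)=0$, then $(\xi_k(\lambda))_k$ is the unique optimum of (1). In particular, variable $k$ is at its lower bound if and only if $a_k\ge\lambda^*$, and at its upper bound if and only if $b_k\le\lambda^*$.*

*ii) Take any $\lambda_1,\dots,\lambda_N$, and let $R:=D-\sum_kh_k(\lambda_k)$. If $R>0$, then $\Psi(\lambda)>0$ for all $\lambda\le\min_k\lambda_k$. If $R\le0$, then $\Psi(\lambda)\le0$ for all $\lambda\ge\max_k\lambda_k$.*

**Proof:** i) The derivative of $f_k-\lambda g_k$ is $g_k'(F_k-\lambda)$, so $\xi_k(\lambda)$ is its unique minimizer on $[l_k,u_k]$. Every root of $\Psi$ is negative. Hence every feasible $d$ satisfies
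$$\sum_kf_k(d_k)\ \ge\ \sum_kf_k(d_k)-\lambda\Big(\sum_kg_k(d_k)-D\Big)\ \ge\ \sum_kf_k(\xi_k(\lambda)).$$
The second inequality is strict unless $d_k=\xi_k(\lambda)$ for all $k$.

ii) Each $h_k$ is nondecreasing, so $\Psi(\max_k\lambda_k)\le R\le\Psi(\min_k\lambda_k)$. □

Such a test yields less than a test at a common multiplier, since it removes only an end piece of the search interval. However, all but one of the evaluations can be used again in the next test.

By part i), the main task is of the following form.

**Problem $S(n,K)$.** Given are a number $D$, points $c_1<\dots<c_K$, and $n$ continuous nondecreasing functions $h_k$, each of which can be evaluated at any real point. With $\Psi=D-\sum_{k=1}^n h_k$, determine for which $j$ it holds that $\Psi(c_j)>0$.

Part ii) uses only monotonicity, so it applies to this problem as well. We write $Q(n,K)$ for the smallest worst-case number of evaluations of a deterministic algorithm for $S(n,K)$. We also put
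$$L(K):=e+\theta,\qquad\text{where }K=2^e(1+\theta),\quad e=\lfloor\log K\rfloor .$$
By concavity of the logarithm, $L(K)\le\log K$.

## 3 The Algorithm

We begin with $S(n,K)$. Let $m:=\lceil(n+1)/2\rceil$. If $n$ is even, we add the zero function, so that there are always $2m-1$ functions.

The algorithm works with an interval $[\alpha,\beta]\subseteq[0,K]$. Each function has its own position inside this interval. For a function at position $p$, we store its value at $c_{\lceil p\rceil}$. The positions divide the interval into $2m$ gaps. For $1\le q\le m$, we say that the gaps have *pattern* $(q,w)$ if their lengths are

$$
\underbrace{w,\dots,w}_{q},\ \underbrace{w/2,\dots,w/2}_{2(m-q)},\ \underbrace{w,\dots,w}_{q}.
$$

The interval then has length $(m+q)w$.

**Algorithm S (staggered search)**

**Step 0:** Set $q=\lfloor m\theta\rfloor+1$, $w=K/(m+q)$ and $[\alpha,\beta]=[0,K]$. Position the functions according to pattern $(q,w)$ and evaluate them.

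**Step 1:** Let $R$ be $D$ minus the sum of the stored values. If $R>0$, remove the leftmost gap from the interval. Otherwise, remove the rightmost gap. Release the function that lies at the new endpoint.

**Step 2:** If $\beta-\alpha<1$, STOP: $\Psi(c_j)>0$ exactly for $j\le\lceil\alpha\rceil$.

**Step 3:** Find the $q$th gap, counted from the end that did not move in Step 1. Position the released function at the midpoint of this gap, evaluate it, and replace its stored value.

**Step 4:** Set $q:=q-1$. If $q=0$, set $q:=m$ and $w:=w/2$. Go to Step 1.

For five functions, for example, the gaps develop as
$$(2,2,2,2,2,2)\to(2,2,1,1,2,2)\to(2,1,1,1,1,2)\to(1,1,1,1,1,1),$$
whichever ends are removed. Three evaluations halve the interval, where bisection uses five.

For problem (1), we precede this search by a partial ranking. Let $N\ge16$ and $s:=\lceil N/\log N\rceil$. Define
$$P:=\big\lfloor\#\{k:a_k\ge\lambda^*\}/s\big\rfloor,\qquad P':=\big\lfloor\#\{k:b_k<\lambda^*\}/s\big\rfloor .$$
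Ranks of the $a_k$ refer to decreasing order and ranks of the $b_k$ to increasing order, with ties broken by index. For $i\ge1$, we have $i\le P$ if and only if $is\le N$ and $\Psi\le0$ at the $a_k$ of rank $is$. This can be tested with at most $N$ evaluations. Likewise, $i\le P'$ if and only if $is\le N$ and $\Psi>0$ at the $b_k$ of rank $is$. Step 1 below uses these tests in a doubling search, as in Bentley and Yao (1976).

**Algorithm PS (partial ranking and staggered search)**

**Step 1:** Test whether $i\le P$ for $i=1,2,4,\dots$ until a test fails, and then find $P$ by bisection. Find $P'$ in the same way.

**Step 2:** Fix the $Ps$ variables with the largest $a_k$ at their lower bounds, and the $P's$ variables with the smallest $b_k$ at their upper bounds. Subtract their resource usage from $D$. Collect the $a_k$ of rank strictly between $Ps$ and $(P+1)s$, and the $b_k$ of rank strictly between $P's$ and $(P'+1)s$. If there are any, sort their distinct values and apply algorithm S to these points and the unfixed variables.

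**Step 3:** Let $c^-$ be the largest breakpoint below $\lambda^*$, and $c^+$ the smallest breakpoint not below $\lambda^*$. If $\Psi(c^+)=0$, STOP: the optimum is $(\xi_k(c^+))_k$. Otherwise, the binding lower bounds are those with $a_k\ge c^+$, and the binding upper bounds are those with $b_k\le c^-$.

**Step 4:** Find the root $\lambda^*$ of $\Psi$ in $(c^-,c^+)$, and return $(\xi_k(\lambda^*))_k$.

**Theorem 2**

*i) Algorithm S solves $S(n,K)$ and executes Step 1 at most $\lfloor mL(K)\rfloor+1$ times.*

*ii) Steps 1–3 of algorithm PS determine the binding bounds of (1).*

**Proof:** i) Suppose that Step 1 starts with pattern $(q,w)$. It removes one gap of length $w$ at one end. Step 3 halves the innermost of the $q$ gaps of length $w$ at the other end. This leaves $q-1$ gaps of length $w$ at each end and $2(m-q+1)$ gaps of length $w/2$ between them. That is pattern $(q-1,w)$ if $q>1$, and pattern $(m,w/2)$ if $q=1$. The pattern is therefore maintained.

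Let $q_0$ be the initial value of $q$. After $q_0$ removals the interval has length $mK/(m+q_0)$, and every further $m$ removals halve it. After $q_0+me=\lfloor mL(K)\rfloor+1$ removals its length is
$$\frac{m(1+\theta)}{m+q_0}<1,$$
so the algorithm has stopped by then.

At all times, $\Psi(c_j)>0$ for $j\le\lceil\alpha\rceil$, and $\Psi(c_j)\le0$ for $j>\beta$. Both statements are vacuous at the start, and Theorem 1 ii) preserves them in Step 1. When $\beta-\alpha<1$, every $j>\lceil\alpha\rceil$ exceeds $\beta$. The output is therefore correct.

ii) The variables fixed in Step 2 satisfy $a_k\ge\lambda^*$ or $b_k<\lambda^*$. Their functions $h_k$ are thus constant on some interval $[\lambda^*-\varepsilon,\lambda^*]$. On that interval the function $\Psi$ of the reduced problem equals the original one, so it has the same smallest root.

Algorithm S therefore decides, for each collected breakpoint, whether it lies below $\lambda^*$. For all other breakpoints this follows from $P$ and $P'$. Since $\min_ka_k<\lambda^*<\max_kb_k$, both $c^-$ and $c^+$ exist and are known. If $\Psi(c^+)\ne0$, then $c^-<\lambda^*<c^+$. In either case Theorem 1 i) applies. □

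## 4 Computational Efficiency

We count the evaluations needed to find the binding bounds. The final equation in Step 4 is common to all breakpoint algorithms and is not included.

**Proposition 1**

*i) Algorithm S uses at most $n+\lfloor\lceil\frac{n+1}2\rceil L(K)\rfloor$ evaluations.*

*ii) Steps 1–3 of algorithm PS use at most $\frac N2\log\frac N{\log N}+O(N)$ evaluations.*

*iii) Algorithm PS uses $O(N)$ comparisons to order breakpoints.*

**Proof:** i) Step 0 takes $n$ evaluations. Every execution of Step 1 except the last is followed by at most one evaluation. Now apply Theorem 2 i).

ii) Let $X:=P+P'$. Finding $P$ takes at most $2+2\log(1+P)$ tests, and similarly for $P'$. Step 1 thus takes at most $4N+4N\log(1+X)$ evaluations.

In Step 2 we have $n=N-Xs$ and $K\le2s$. By i), this step takes at most $n+(n/2+1)\log(2s)$ evaluations. Step 3 takes at most $N$. The total is at most
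$$\frac N2\log s+O(N)+4N\log(1+X)-\frac X2\,s\log s .$$
For $N\ge16$ we have $s\ge\sqrt N$, so that $s\log s\ge N/2$. The last two terms together are then at most $N\big(4\log(1+X)-X/4\big)$, which is bounded above by a constant times $N$.

iii) An element of given rank in a set of size $p$ can be selected, and the set split at that element, with $O(p)$ comparisons (Blum et al. 1973). Select the elements of ranks $2^is\le N$ in order of decreasing $i$, each from the part left by the previous selection. The sizes of these parts decrease geometrically, and so do the sizes of the parts met in the bisection. Step 1 therefore needs $O(N)$ comparisons. Sorting in Step 2 needs $O(s\log s)=O(N)$, and finding $c^-$ and $c^+$ needs $O(N)$. □

The partial ranking serves to obtain iii) and the second-order term in ii). A simpler variant sorts all breakpoints and applies algorithm S directly, followed by Step 3. By i), it uses at most $(N/2+1)\log N+5N/2+1$ evaluations.

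The next two sections show how little room for improvement Proposition 1 leaves. We then turn to existing methods.

### 4.1 Comparison with arbitrary deterministic algorithms

**Theorem 3** *For all $n,K\ge1$,*
$$n+\Big\lfloor\big\lceil\tfrac n2\big\rceil L(K)\Big\rfloor\ \le\ Q(n,K)\ \le\ n+\Big\lfloor\big\lceil\tfrac{n+1}2\big\rceil L(K)\Big\rfloor .$$
*For odd $n$ the two bounds coincide, so that algorithm S is exactly optimal. The lower bound also holds if the functions are known to be strictly increasing.*

**Proof:** The upper bound is Proposition 1 i). For the lower bound we construct an adversary.

*A tree.* Take the complete binary tree of depth $e$, and give two children to each of its $K-2^e$ leftmost leaves. Number the resulting leaves $1,\dots,K$ from left to right. Write $v0$ and $v1$ for the children of a node $v$.

Set $W=0$ at the leaves and $W(v)=1+(W(v0)+W(v1))/2$ elsewhere. Then $W(\text{root})$ is the expected length of a uniform random descent, which is $e+\theta=L(K)$. Every inner node has a child whose leaves all have the same depth, and $W$ is an integer at that child. With $\mu:=\lceil n/2\rceil$ and $V:=\lfloor\mu W\rfloor$, it follows that
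$$V(v)=\mu+\Big\lfloor\frac{V(v0)+V(v1)}2\Big\rfloor=\Big\lceil\frac{V(v0)+V(v1)+2\mu-1}{2}\Big\rceil .$$
Since $n\ge2\mu-1$, all nonnegative integers with $n_0+n_1\ge n$ satisfy
$$\max\{V(v0)+n_1,\ V(v1)+n_0\}\ge V(v).\tag{2}$$
We show that $n+V(\text{root})$ evaluations are necessary.

*A table of values.* Let $\tau$ be the depth of the tree and $B:=n+2$. If leaf $j$ is reached by the binary digits $x_1x_2\dots$, put $z(j):=\sum_tx_tB^{\tau-t}$. Let $\sigma_t:=(B^{\tau-t}-1)/(B-1)$. Below a node of depth $t$, the function $z$ varies by at most $\sigma_t$. If the paths to $j-1$ and $j$ first differ in digit $t$, then
$$z(j)-z(j-1)\ge B^{\tau-t}-\sigma_t=n\sigma_t+1.\tag{3}$$

The adversary sets $D=0$ and keeps an integer table $A$, initially $A_{kj}=z(j)$. It fixes a continuous strictly increasing function $\varphi$ with $|\varphi|<1/(2n)$. A request for $h_k(\lambda)$ is assigned to the first leaf $j$ with $c_j\ge\lambda$, or to leaf $K$ if there is none. It is answered by $A_{kj}+\varphi(\lambda)$. If the rows of $A$ are increasing, then any finite set of such answers, together with the values $A_{kj}+\varphi(c_j)$ at the points $c_j$, extends to continuous strictly increasing functions.

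*The strategy.* The adversary keeps a current node $v$, initially the root. Let $j(v)$ be the leftmost leaf below $v$. The following properties are maintained:

a) The rows of $A$ are strictly increasing and agree with all answers given.

b) $\sum_kA_{kj}=n\,(z(j)-z(j(v)))$ for every leaf $j$ below $v$.

c) $A_{kj}-A_{k,j-1}\ge z(j)-z(j-1)$ for all $k$ and all $j\ge\max\{2,j(v)\}$.

d) At least $V(\text{root})-V(v)$ requests are assigned to leaves not below $v$.

Call a node *full* if each of the $n$ functions has been requested below it. Each request is recorded before it is answered. If it leaves $v$ not full, the adversary answers it from the present table.

Suppose that a request for function $k$ makes $v$ full. Then no answer has yet been given for $k$ below $v$. As long as the current node is full and is not a leaf, the adversary moves to a child. It chooses the child so that d) is preserved. This is possible by (2), with $n_0$ and $n_1$ the numbers of requests below the two children. Let $v'$ be the node reached. The adversary subtracts
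$$\Delta:=n\,\big(z(j(v'))-z(j(v))\big)$$
from all entries of row $k$ below $v$, and then answers the request.

This gives b) for $v'$ and changes no earlier answer. If $\Delta=0$, the table is unchanged. Otherwise, the only difference between adjacent entries that decreases is $A_{k,j(v)}-A_{k,j(v)-1}$, if it exists. If $v$ has depth $t$, this difference was at least $n\sigma_t+1$, by c), (3) and the monotonicity of $\sigma$. Since $\Delta\le n\sigma_t$, property a) is preserved. So is c), because $j(v')>j(v)$.

*The count.* Suppose that an algorithm always uses fewer than $n+V(\text{root})$ evaluations. By d), the adversary never reaches a full leaf. When the algorithm stops, some function $k$ has therefore not been requested below the current node $v$. By b), column $j(v)$ has sum zero. Changing $A_{k,j(v)}$ by $+\frac12$ or by $-\frac12$ keeps the rows increasing and agrees with all answers. The two changes give opposite signs of $\Psi(c_{j(v)})$, so the algorithm errs on one of them. □

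### 4.2 Comparison with randomized and higher-order algorithms

An algorithm for (1) need not confine itself to evaluating the $h_k$. De Waegenaere and Wielhouwer (2001) avoid one inversion by working with $d_J$ in place of the multiplier, and Newton-type methods use second derivatives. We therefore allow a stronger operation.

A *probe* specifies a variable $k$ and either $d\in[l_k,u_k]$ or $\lambda\in[a_k,b_k]$. It returns the point $(\lambda,d)$ with $\lambda=F_k(d)$, together with the values and all derivatives of $f_k$ and $g_k$ at $d$.

**Theorem 4** *Let $N\ge16$ and $0\le\delta<1$. Consider the instances of section 2 in which $g_k(d)=d$ and $f_k$ is infinitely differentiable with $f_k''>0$. If a randomized algorithm finds the binding bounds of each such instance with probability at least $1-\delta$, then on some instance its expected number of probes is at least*
$$(1-\delta)\,\frac N2\log\frac N{\log N}-2N .$$

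For $\delta=0$, this matches Proposition 1 ii) up to $O(N)$.

**Proof:** Following Yao (1977), we average over a random instance. Put
$$T:=\Big\lfloor\log\frac N{\log N}\Big\rfloor,\qquad n:=N-2^T+1,\qquad B:=24n^2T,\qquad H_t:=3B^{T-t}.$$
There will be $n$ main variables and $2^T-1$ marker variables.

*Boxes.* Nodes are binary words of length at most $T$, and leaves are words of length $T$. Let $I_\emptyset=[-2,-1]$. Let $I_{v0}$ and $I_{v1}$ be the left and right halves of the middle third of $I_v$.

For each $k\le n$ and each word $v$ of length $t<T$, draw $r_{kv}$ independently and uniformly from the integers in $(H_t/3,\,2H_t/3]$. Define
$$y_{k\emptyset}=0,\qquad y_{k,v1}=y_{kv}+r_{kv},\qquad y_{k,v0}=y_{k,v1}-H_{t+1}.$$
The *box* of variable $k$ at a word $v$ of length $t$ is $I_v\times[y_{kv},\,y_{kv}+H_t]$. The two child boxes lie inside their parent and meet in one corner.

*Main variables.* For any rectangle and any $\gamma\in(0,1)$, there is a smooth function with positive derivative, and with slope 1 near both ends, whose graph joins the lower left corner to the upper right corner and has a fraction $\gamma$ of the rectangle below it. To obtain one, take a convex combination of two functions with the other required properties, one that makes nearly all of its rise near the left end and one that does so near the right end. Fix such a *connector* for every rectangle and every $\gamma$.

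The graph of $h_k$ on $[-2,-1]$ is built from connectors. In a leaf box we use one with $\gamma=1/2$. In the box of an inner node $v$ of length $t$ we use two. The first joins its lower left corner to that of the box of $v0$. The second joins the upper right corner of the box of $v1$ to its own upper right corner. With $\rho=r_{kv}/H_t$ and $\varepsilon=1/B$, both have
$$\gamma=\frac{3/2-2\rho-\varepsilon}{1-2\varepsilon}\in(0,1).$$
By induction from the leaves, the fraction of each box that lies below the graph is
$$\tfrac13\big[\gamma(\rho-\varepsilon)+\rho+(\rho+\varepsilon)+\gamma(1-\rho-\varepsilon)\big]=\tfrac12 .$$
Set $[l_k,u_k]=[0,H_0]$, $F_k=h_k^{-1}$ and $f_k(d)=\int_0^dF_k$.

Say that a probe of main variable $k$ *touches* $v$ if its point lies in the interior of the box of $k$ at $v$. We will use the following property.

$(*)$ Changing $r_{kv}$ does not affect which probes of $k$ touch $v$, nor the answers to those that do not.

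Indeed, the box itself and the graph outside it stay the same, and the graph has slope 1 near the two corners. The value $f_k(d)=\lambda d-\int_{-2}^\lambda h_k$ also stays the same, because the area below the graph within the box is fixed.

*Markers and resource.* For each inner node $v$, add a variable with bounds $[0,2^{-T}]$ and with $F(d)$ equal to $d$ plus the midpoint of $I_v$. Together the markers use less than one unit of resource. Draw a leaf $x$ uniformly and independently of the $r_{kv}$, and set
$$D:=1+\sum_{k\le n}y_{kx}.$$
The assumptions of section 2 hold, and all given data except $D$ are the same in every instance.

The function $\Psi$ is positive at the left end of $I_x$ and negative at its right end. So $\lambda^*$ is interior to $I_x$. The marker of a proper prefix $v$ of $x$ is thus at its lower bound exactly when the next digit of $x$ is 0. Hence the binding bounds determine $x$, and we may regard the output of the algorithm as a guess of $x$.

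Fix the random choices of the algorithm, and let $\pi$ be the probability that its guess is correct. We will show that
$$\mathbb E[\text{number of probes}]\ge\tfrac12(n-1)(\pi T-2).\tag{4}$$

*One level.* Fix $t<T$. Let $v$ and $v'$ be the prefixes of $x$ of lengths $t$ and $t+1$. Call a probe *lost at level $t$* if it touches $v$ but not $v'$. The boxes are nested, so each probe is lost at no more than one level.

Cut the run off just before the probe after which all $n$ main variables would have touched $v$. Let $C$ be the event that this cut occurs. The *record* of the run consists of $x$, the probes before the cut, whether each of them touches $v$ and $v'$, whether $C$ occurs, and the guess if the algorithm stops without a cut.

We compare this with an auxiliary experiment, in which the algorithm receives
$$D':=\sum_{k\le n}(y_{kv}+r_{kv})$$
in place of $D$. The difference $\Delta:=D-D'$ is an integer with $|\Delta|\le nH_{t+1}$, and it does not depend on $r_{1v},\dots,r_{nv}$. We claim that every function $Z$ of the record with values in $[0,1]$ satisfies
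$$|\mathbb EZ-\mathbb E'Z|\le\eta:=\frac{6n^2}{B}=\frac1{4T},\tag{5}$$
where primes on $\mathbb E$ and $\mathbb P$ refer to the auxiliary experiment.

Call an outcome $\omega=(x,r)$ *good* if, for every $k$, both numbers $r_{kv}\pm nH_{t+1}$ lie in the range of $r_{kv}$. The probability that $\omega$ is not good is at most $n\cdot2nH_{t+1}/(H_t/3)=\eta$.

For good $\omega$, let $\kappa$ be the first main variable that does not touch $v$ in the truncated run. Obtain $\omega'$ by adding $\Delta$ to $r_{\kappa v}$. Then $D'(\omega')=D(\omega)$, and only the function of variable $\kappa$ has changed. By $(*)$ and induction on the probes, the auxiliary experiment on $\omega'$ has the same record as the original experiment on $\omega$.

From $\omega'$ one can recover $\Delta$, and from its record one can recover $\kappa$. The map $\omega\mapsto\omega'$ is therefore injective. All outcomes are equally likely, so $\mathbb EZ\le\mathbb E'Z+\eta$. Applying this also to $1-Z$ proves (5).

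In the auxiliary experiment, condition on $v$ and on all of $r$. The run is then fixed, whereas the last $T-t$ digits of $x$ are still uniform. This has two consequences.

First, a guess made without a cut is correct with probability at most $2^{t-T}$. Applying (5) to the event that there is a cut or a correct guess gives
$$\pi\le\mathbb P'(C)+2^{t-T}+\eta .$$

Second, on $C$ exactly $n-1$ main variables have touched $v$. For each of them, take its first probe that touches $v$. This probe touches at most one child of $v$, so it is lost at level $t$ with conditional probability at least $1/2$. Let $Z$ be the fraction of these $n-1$ probes that are lost at level $t$, with $Z=0$ outside $C$. Then
$$\mathbb EZ\ge\tfrac12\mathbb P'(C)-\eta\ge\tfrac12\big(\pi-2^{t-T}\big)-\tfrac32\eta .$$

*All levels.* Multiplying by $n-1$ and summing over $t=0,\dots,T-1$ gives (4), since $\sum_t2^{t-T}<1$ and $\frac32T\eta<\frac12$. Averaging over the random choices of the algorithm allows us to replace $\pi$ by $1-\delta$. Finally, $n-1=N-2^T$, $2^TT\le N$ and $T\ge\log(N/\log N)-1$, which yields the stated bound. □

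### 4.3 Comparison with ranking, partial ranking and median search

Consider the algorithm of Nielsen and Zenios (1992) with binary search (N-Z), the algorithm of De Waegenaere and Wielhouwer (2001) with random pivots (DW-W), and median search. Each chooses its next trial breakpoint from the signs of $\Psi$ found so far, and stops if it finds a zero.

Apply such a method to the instances in the proof of Theorem 4. Only tests at points of $(-2,-1)$ are informative, and each of these evaluates all $n$ main variables. For fixed random choices, fewer than $2^{i+1}$ of the $2^T$ leaves can be identified within $i$ informative tests. The expected number of such tests is thus at least
$$\sum_{i=0}^{T-1}\big(1-2^{i+1-T}\big)\ge T-2 .$$
Each of the three methods therefore needs at least $n(T-2)=(1-o(1))N\log N$ evaluations on some instance. For N-Z and median search, $N(1+\log2N)$ evaluations always suffice.

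The table collects the resulting counts for the worst instance. The entries for DW-W are expectations, and the second row gives asymptotic ratios.

| | N-Z | DW-W | Median search | PS |
|---|---|---|---|---|
| Comparisons for ordering | $O(N\log N)$ | $O(N)$ | $O(N)$ | $O(N)$ |
| Evaluations divided by $N\log N$ | $1$ | $\ge1$ | $1$ | $1/2$ |
| Equations solved | $1$ | $1$ | $1$ | $1$ |

A common multiplier has the advantage that the evaluations in a test can be made in parallel. Much of this advantage can be kept. Divide the variables into an odd number $G$ of equal blocks, and treat the sum over each block as one function in algorithm S. A halving then costs a fraction $(G+1)/(2G)$ of the evaluations of bisection. Three blocks already save one third.

### 4.4 Comparison with Fibonacci search

For $n=2$, the two functions can be positioned at the golden section points of the interval, as in Kiefer (1953). After Step 1 of algorithm S, the retained function is again at a golden section point, and the released function goes to the other one. Each evaluation then divides the length by $\phi=(1+\sqrt5)/2$.

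This rate is optimal. The adversary of Theorem 3 works on any binary tree with a function $V$ that satisfies (2) and is at most zero at the leaves. Let $U_{-1}$ and $U_0$ be single leaves, let $U_t$ have subtrees $U_{t-1}$ and $U_{t-2}$, and put $V=t$ at the root of $U_t$. Condition (2) holds because $n_0+n_1\ge2$ implies $n_1\ge1$ or $n_0\ge2$. Since $U_t$ has $\Theta(\phi^t)$ leaves,
$$Q(2,K)=\log_\phi K+O(1).$$
The optimal cost per halving for $n=1,2,3$ is therefore $1$, $1.44\ldots$ and $2$. In particular, neither bound of Theorem 3 is asymptotically attained for $n=2$.

## 5 Conclusion

Giving each variable its own trial multiplier asymptotically halves the worst-case number of evaluations in breakpoint search. Under the assumptions of section 2, the binding bounds of a problem with $N$ variables can be found with $\frac N2\log(N/\log N)+O(N)$ evaluations, while the breakpoints are ranked only partially. Error-free randomization and higher derivatives cannot improve this by more than $O(N)$. For the underlying search among $K$ points with an odd number of functions, staggered search is exactly optimal among deterministic algorithms.

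We have not determined the exact cost per halving for even $n\ge4$. Theorem 3 places it between $n/2$ and $n/2+1$. The lower bounds also use functions that vary on widely different scales, so they do not rule out faster methods for well-conditioned problems.

## References

Agarwal, A. and L. Bottou (2015). A lower bound for the optimization of finite sums. *Proceedings of the 32nd International Conference on Machine Learning*. arXiv:1410.0723.

Bentley, J.L. and A.C. Yao (1976). An almost optimal algorithm for unbounded searching. *Information Processing Letters* 5, 82–87.

Bitran, G.R. and A.C. Hax (1981). Disaggregation and resource allocation using convex knapsack problems with bounded variables. *Management Science* 27, 431–441.

Blatt, D., A.O. Hero and H. Gauchman (2007). A convergent incremental gradient method with a constant step size. *SIAM Journal on Optimization* 18, 29–51.

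Blum, M., R.W. Floyd, V. Pratt, R.L. Rivest and R.E. Tarjan (1973). Time bounds for selection. *Journal of Computer and System Sciences* 7, 448–461.

Brucker, P. (1984). An O(n) algorithm for quadratic knapsack problems. *Operations Research Letters* 3, 163–166.

De Waegenaere, A. and J.L. Wielhouwer (2001). A partial ranking algorithm for resource allocation problems. CentER Discussion Paper, Tilburg University.

De Waegenaere, A. and J.L. Wielhouwer (2012). A breakpoint search approach for convex resource allocation problems with bounded variables. *Optimization Letters* 6, 629–640.

Hochbaum, D.S. (1994). Lower and upper bounds for the allocation problem and other nonlinear optimization problems. *Mathematics of Operations Research* 19, 390–409.

Kiefer, J. (1953). Sequential minimax search for a maximum. *Proceedings of the American Mathematical Society* 4, 502–506.

Kiwiel, K.C. (2008). Breakpoint searching algorithms for the continuous quadratic knapsack problem. *Mathematical Programming* 112, 473–491.

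Nielsen, S.S. and S.A. Zenios (1992). Massively parallel algorithms for singly constrained convex programs. *ORSA Journal on Computing* 4, 166–181.

Patriksson, M. (2008). A survey on the continuous nonlinear resource allocation problem. *European Journal of Operational Research* 185, 1–46.

Patriksson, M. and C. Strömberg (2015). Algorithms for the continuous nonlinear resource allocation problem: new implementations and numerical studies. *European Journal of Operational Research* 243, 703–722.

Wright, S.E. and J.J. Rohal (2014). Solving the continuous nonlinear resource allocation problem with an interior point method. *Operations Research Letters* 42, 404–408.

Yao, A.C. (1977). Probabilistic computations: toward a unified measure of complexity. *Proceedings of the 18th Symposium on Foundations of Computer Science*, 222–227.

Zhou, Q. (2026). Optimal oracle complexity for finite-sum monotone inclusions. arXiv:2610.05038.

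Zipkin, P.H. (1980). Simple ranking methods for allocation of one resource. *Management Science* 26, 34–43.
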